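# Size bounds for bootstrap specification tests in GARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the pointwise validity of the shrinkage bootstrap specification tests of Cavaliere, Perera and Rahbek extends to uniform validity. We consider identified, covariance stationary GARCH models with positive ARCH(∞) weights, whose errors have a bounded density and more than four moments. At nominal level $a$, the local asymptotic size of the Kolmogorov–Smirnov and Cramér–von Mises tests equals $a$ if at most one coefficient is zero. With two zero coefficients it can exceed $a$, but never $2a$. For suitably skewed errors and small levels, the factor two is sharp, and with three zero coefficients no finite factor suffices. Moreover, for every error distribution in this class and every level, there are models of high order in which the size is arbitrarily close to one. With Gaussian errors, this last failure is shared by every pointwise consistent estimator of the critical value.

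## 1 Introduction

The coefficients of a GARCH model are restricted to be nonnegative. When some of them are zero, the quasi maximum likelihood estimator (QMLE) converges to the projection of a Gaussian vector on a cone (Andrews, 2001; Francq and Zakoïan, 2007), and residual based diagnostics inherit this nonstandard limit. Cavaliere, Perera and Rahbek (2024), henceforth CPR, obtain specification tests that allow for such zeros. Their statistics are functionals of a marked empirical process, and their bootstrap sets small estimated coefficients to zero. They establish validity at each fixed parameter value, whatever the number of zeros.

A coefficient of order $n^{-1/2}$ cannot be consistently distinguished from zero, so one would like validity to hold uniformly. Thresholding is known to endanger uniformity (Leeb and Pötscher, 2005), and the standard way to examine it is through drifting parameters (Andrews and Guggenberger, 2010).

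The closest results concern parametric hypotheses. Ketz (2022) finds numerically that two nominal 5% procedures for GARCH-X models have sizes of at least 6.65% and 9.48%. Cavaliere, McCloskey, Pedersen and Rahbek (2025) construct uniform critical values for likelihood ratio tests. Cox (2024) gives a uniformly valid confidence interval under a single inequality, and Lee, Bhattacharya and Subba Rao (2026) describe constrained estimators near the boundary. To our knowledge, the size of the CPR tests has not been bounded from above or below.

This paper gives both kinds of bound. Under the assumptions of Section 2, the answer depends on the number of zero coefficients.

| Zero coefficients | Local asymptotic size at nominal level $a$ |
|---|---|
| At most one | Exactly $a$ |
| Two | Can exceed $a$; at most $2a$, and the factor 2 is sharp over levels and error laws |
| Three | The ratio of size to $a$ is unbounded over models, levels and error laws |
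| Unrestricted | Arbitrarily close to 1, for each fixed level and error law |

The lower bounds do not follow from the usual objection to thresholding. Shrinkage moves the bootstrap parameter to the vertex of the local cone. There the length of the projection residual is stochastically largest (Silvapulle and Sen, 2005), so one expects a conservative test. The CPR statistics, however, also depend on the direction of that residual.

It is known that, with several constraints, linear functions of a restricted estimator can behave worse than their unrestricted counterparts (Lee, 1988; Shinozaki and Chang, 1999; Freyberger and Kappenberg, 2026). We need a different effect: relaxing some constraints must make the residual much larger in one prescribed direction, for a cone generated by actual GARCH scores. Constructing such cones is the main contribution.

Section 2 describes the tests and the assumptions. Section 3 gives the upper bounds, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in Appendix A.

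## 2 Formulation of the Problem

Consider the GARCH($p,q$) model
$$Y_i=h_i^{1/2}\varepsilon_i,\qquad h_i=\omega+\sum_{j=1}^p\alpha_jY_{i-j}^2+\sum_{k=1}^q\beta_kh_{i-k},$$
with parameter $\phi=(\omega,\alpha',\beta')'\in\Phi$ and i.i.d. errors with distribution function (d.f.) $F$. The data $Y_1,\dots,Y_n$ may come from the stationary solution or from the recursion started at zero. Put
$$\mathcal A(z)=\sum_j\alpha_jz^j,\quad \mathcal B(z)=1-\sum_k\beta_kz^k,\quad \frac1{\mathcal B(z)}=\sum_{j\ge0}\psi_jz^j,\quad \frac{\mathcal A(z)}{\mathcal B(z)}=\sum_{j\ge1}b_jz^j .$$
All statistics are computed with zero presample values, so the fitted variance is
$$h_i(\phi)=\omega\sum_{j=0}^{i-1}\psi_j+\sum_{j=1}^{i-1}b_jY_{i-j}^2 .$$
The QMLE $\hat\phi$ minimises $\mathcal L_n(\phi)=\sum_{i\le n}\{\log h_i(\phi)+Y_i^2/h_i(\phi)\}$ over $\Phi$. Define
$$\mathcal U_n(y)=n^{-1/2}\sum_{i=1}^n\Big\{\frac{Y_i^2}{h_i(\hat\phi)}-1\Big\}\mathbb I(Y_{i-1}\le y),\qquad G_n(y)=n^{-1}\sum_{i=1}^n\mathbb I(Y_{i-1}\le y).$$
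Throughout, $T_n$ is either the Kolmogorov–Smirnov (KS) statistic $\sup_y|\mathcal U_n(y)|$ or the root Cramér–von Mises (CvM) statistic $(\int\mathcal U_n^2\,dG_n)^{1/2}$. Every result holds for each choice.

The shrinkage bootstrap uses the parameter $\hat\phi_j^\dagger=\hat\phi_j\mathbb I(\hat\phi_j>\vartheta_n)$, where $\vartheta_n\to0$ and $n^{1/2}\vartheta_n\to\infty$. Its errors are drawn from the empirical d.f. $\check F_n$ of the centred and standardised residuals, and its recursion starts at zero. The test rejects when $p_n^*=\Pr^*(T_n^*\ge T_n)<a$, where $a\in(0,1)$. Its *local asymptotic size* at $\phi_0$ is
$$\mathrm{Sz}(\phi_0,a)=\sup_{\phi_n\to\phi_0}\ \limsup_{n\to\infty}\ \Pr\nolimits_{\phi_n}(p_n^*<a).$$

We use the following assumptions.

**(A1)** $F$ has mean zero, unit variance and a bounded density, and $\mathrm E|\varepsilon_i|^{4+\eta}<\infty$ for some $\eta\in(0,1)$.

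**(A2)** $\Phi$ is a compact subset of $\mathcal O=(0,\infty)\times[0,\infty)^{p+q}$ on which $\sum_k\beta_k<1$. It contains a neighbourhood of $\phi_0$ relative to $\mathcal O$.

**(A3)** At $\phi_0$, we have $\sum_j\alpha_j+\sum_k\beta_k<1$ and $\alpha_p+\beta_q>0$, the polynomials $\mathcal A$ and $\mathcal B$ have no common root, and $b_j>0$ for all $j\ge1$.

We call $\phi_0$ *regular* if it satisfies (A3), and write $\mathcal Z$ for the set of its zero coordinates. Whenever a regular point is constructed below, $\Phi$ may be any set satisfying (A2).

The identification conditions and the positivity of the $b_j$, which excludes pure ARCH processes, are those of CPR's boundary theory. Condition (A2) is a local substitute for their hypercube condition. We impose covariance stationarity and a bounded density, and in return need no high level assumptions on the bootstrap.

## 3 Size when at most two coefficients are on the boundary

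### 3.1 Limiting distributions under drifting parameters

Let $\bar Y_i$ be the stationary solution at $\phi_0$, let $G$ be its marginal d.f., and let $\bar h_i(\phi)$ be the fitted variance based on its infinite past. Put
$$\sigma^2=\operatorname{Var}(\varepsilon_i^2),\qquad \tau=\partial\log\bar h_1(\phi_0)/\partial\phi,\qquad 1_y=\mathbb I(\bar Y_0\le y).$$
We regard $1_y$ and the components of $\tau$ as elements of $L^2$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Let $W$ be the centred Gaussian process on $L^2$ with $\mathrm EW(f)W(g)=\langle f,g\rangle$. For a finite dimensional closed convex set $\mathcal K$, let $\Pi_{\mathcal K}W$ minimise $|f|^2/2-W(f)$ over $\mathcal K$.

For $c\in[0,\infty]^{1+p+q}$ with $c_j=\infty$ outside $\mathcal Z$, define
$$\mathcal K_c=\{\lambda'\tau:\lambda\ge-c\},\qquad \mathcal U^c(y)=W(1_y)-\langle\Pi_{\mathcal K_c}W,1_y\rangle,\qquad T^c=\|\mathcal U^c\|,$$
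where $\|\cdot\|$ is the supremum norm or the $L^2(G)$ norm. For $C\subset\mathcal Z$, we write $T^C$ when $c$ is zero on $C$ and infinite elsewhere. Let $H_C$ be its d.f. and $q_C$ its $(1-a)$-quantile.

**Proposition 1.** *Suppose that (A1)–(A3) hold, $\phi_n\to\phi_0$ and $n^{1/2}\phi_n/\sigma\to c$.*

*(a) Under $\phi_n$, $T_n/\sigma\Rightarrow T^c$. The law of $T^c$ has no atoms and is weakly continuous in $c$. Each $H_C$ is strictly increasing on $[0,\infty)$.*

*(b) With $C_n=\{j\in\mathcal Z:\hat\phi_j^\dagger=0\}$, we have $\sup_x|\Pr^*(T_n^*/\sigma\le x)-H_{C_n}(x)|\to0$ in probability.*

With probability tending to one, $C_n$ contains every $j$ with $c_j<\infty$. Hence
$$\limsup_n\Pr\nolimits_{\phi_n}(p_n^*<a)\le\max\big\{\Pr(T^c>q_C):\{j:c_j<\infty\}\subset C\subset\mathcal Z\big\}.\tag{1}$$
If $c$ is finite on $\mathcal Z$, then
$$\Pr\nolimits_{\phi_n}(p_n^*<a)\to\Pr(T^c>q_{\mathcal Z}).\tag{2}$$
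For $\phi_n=\phi_0$ this limit is $a$, which is the pointwise result of CPR. Continuity in $c$ also gives
$$\mathrm{Sz}(\phi_0,a)\ge\Pr(T^C>q_{\mathcal Z})\qquad\text{for every }C\subset\mathcal Z.\tag{3}$$

### 3.2 Upper bounds

**Theorem 1.** *Suppose that (A1)–(A3) hold.*

*(a) If $\phi_0$ has at most one zero coefficient, then $\mathrm{Sz}(\phi_0,a)=a$.*

*(b) If $\phi_0$ has two zero coefficients, then $\mathrm{Sz}(\phi_0,a)\le2a$.*

By a subsequence argument, these bounds hold uniformly over compact sets of such points.

When $p,q\le2$, a regular point has at most one zero. Indeed, (A3) forces $\alpha_1>0$, $\alpha_2+\beta_1>0$, $\beta_1+\beta_2>0$ and $\alpha_p+\beta_q>0$, where absent coefficients count as zero. Thus, for all orders up to GARCH(2,2), the CPR tests are uniformly valid on compact sets of points satisfying (A2) and (A3).

## 4 Lower bounds when several coefficients are on the boundary

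### 4.1 Two and three zero coefficients

Put $v_F(u)=\int_0^u\{F^{-1}(t)^2-1\}\,dt$. The results on sharp factors use the condition
$$v_F(1/2)\ne0,\qquad \int_0^1v_F(u)\sin(k\pi u)\,du\ne0\quad(k=1,2).\tag{4}$$
It holds for the standardised lognormal law with a large shape parameter, since then $v_F(u)\to-u$ boundedly on $[0,1)$.

**Theorem 2.** *Suppose that $F$ satisfies (A1).*

*(a) For every $a\in(0,1)$, there is a regular GARCH(1,4) point with two zero coefficients at which $\mathrm{Sz}(\phi_0,a)>a$.*

*(b) If (4) holds, then for every $\lambda<2$ there are a level $a$ and a regular GARCH(1,4) point with two zero coefficients at which $\mathrm{Sz}(\phi_0,a)>\lambda a$.*

*(c) If (4) holds, then for every $\lambda<\infty$ there are a level $a$ and a regular GARCH(2,8) point with three zero coefficients at which $\mathrm{Sz}(\phi_0,a)>\lambda a$.*

Hence neither the numbers of zeros nor the factor two in Theorem 1 can be improved. Parts (b) and (c) use small levels. The next result applies at any fixed level.

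### 4.2 Size arbitrarily close to one

**Theorem 3.** *Suppose that $F$ satisfies (A1), and let $\delta\in(0,1/2)$. There are orders $(p,q)$, a regular point $\phi_0$ and finite nonnegative vectors $c',c''$ such that, for every $a\in[\delta,1-\delta]$ and every threshold sequence as in Section 2,*
$$\lim_n\Pr\nolimits_{\phi_0}(p_n^*<a)=a,$$
$$\lim_n\Pr\nolimits_{\phi_0+c'/\sqrt n}(p_n^*<a)>1-\delta,\qquad \lim_n\Pr\nolimits_{\phi_0+c''/\sqrt n}(p_n^*<a)<\delta.$$

The model is correctly specified along all three sequences.

The construction has small ARCH coefficients. The constraints then affect the statistic through a single number, the limit of the scaled first autocorrelation of the squared residuals. The GARCH coefficients follow a seasonal pattern of period $\ell$, and a long block of ARCH coefficients is zero. At $\phi_0$, the autocorrelation has a bias of order at most $(\log\ell)^{1/2}$. The vector $c'$ moves the coefficients of one season away from zero, and the bias becomes at least $\ell/600$.

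Fewer constraints can give a larger bias because the bias solves an equation containing a fourth difference across seasons. As for an elastic beam, such equations have no maximum principle.

### 4.3 Other critical values

With Gaussian errors, no other consistent resampling scheme removes this failure.

**Theorem 4.** *Let $F$ be standard normal, and let $\delta,\phi_0,c'$ be as constructed for Theorem 3. Let $\hat q_n$ be any critical value, possibly randomised, that converges in probability under $\phi_0$ to a constant. Then*
$$\limsup_n\Pr\nolimits_{\phi_0}(T_n>\hat q_n)<\delta\qquad\text{or}\qquad\liminf_n\Pr\nolimits_{\phi_0+c'/\sqrt n}(T_n>\hat q_n)>1-\delta .$$

If $\hat q_n$ consistently estimates the null $(1-a)$-quantile at $\phi_0$ and $a\ge\delta$, the second case must occur. This covers subsampling, the $m$-out-of-$n$ bootstrap and other shrinkage rules whenever they are pointwise consistent. The step from Theorem 3 to Theorem 4 is the contiguity argument familiar from Leeb and Pötscher (2006).

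## 5 Conclusion

Pointwise validity of the CPR tests does not depend on the number of zero coefficients, but uniform validity does. At regular points, one zero is harmless, two can at most double the level, and many can make a true model almost certain to be rejected.

Our examples establish existence. We have not determined the smallest orders at which they occur, nor the exact worst case for a fixed level and a fixed number of two or more zeros. For large models, Theorem 4 suggests changing the statistic, for example by removing the estimation effect as in Wooldridge (1990) and Ketz (2018).

## A APPENDIX: Proofs

### A.1 Some notation and standard facts

Generic constants are denoted by $K<\infty$ and $\varrho\in(0,1)$, and dots denote derivatives in $\phi$. We use the following results.

**Gaussian facts.** Let $X$ be a centred Gaussian element of a separable Banach space.

- For fixed $v$, $\Pr(\|X+rv\|>x)$ is even in $r$ and nondecreasing in $|r|$ (Anderson, 1955).
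- As $x\to\infty$, $\log\Pr(\|X\|>x)\sim-x^2/(2\sigma_*^2)$, where $\sigma_*^2$ is the maximal variance of a linear functional of norm one (Ledoux and Talagrand, 1991, Section 3.1).
- A $K$-Lipschitz function of a standard normal vector has variance at most $K^2$ (the Gaussian Poincaré inequality).

**Freedman's (1975) inequality.** If a martingale $S$ starts at zero, has increments bounded by $b$ and has predictable variation $V$, then $\Pr(|S_n|>x,\ V_n\le v)\le2\exp\{-x^2/(2v+2bx)\}$.

**Identification.** Under (A1)–(A3), $\mathrm E\{\log\bar h_1(\phi)+\bar Y_1^2/\bar h_1(\phi)\}$ is uniquely minimised at $\phi_0$, and the components of $\tau$ are linearly independent (Francq and Zakoïan, 2004, 2007).

We also need two elementary observations. First, the map
$$(S,\Sigma,c)\mapsto\arg\min_{\lambda\ge-c}\{\lambda'\Sigma\lambda/2-\lambda'S\}\tag{A.1}$$
is continuous for positive definite $\Sigma$ and $c$ with entries in $[0,\infty]$. This is because the minimisers are locally bounded, and every point feasible in the limit is a limit of feasible points.

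The second is a *counting bound*. If $n$ adapted events each have conditional probability at most $Kn^{-3/4}$, the number $N$ that occur satisfies $\mathrm Ee^N\le\exp(2Kn^{1/4})$. Thus, with probability tending to one, $N\le3Kn^{1/4}$ simultaneously for polynomially many such sequences.

### A.2 Some preliminary results

**Lemma A.1.** *Let $\phi_n$ and $c$ be as in Proposition 1. Let the errors have d.f. $F_n$ with mean zero and unit variance, where*
$$F_n\Rightarrow F,\qquad \int|x|^{4+\eta}dF_n\le K,\qquad F_n(I)\le Kn^{-3/4}\tag{A.2}$$
*for all intervals $I$ of length $n^{-3/4}$. Then $n^{1/2}(\hat\phi-\phi_n)=O_p(1)$ and $T_n/\sigma\Rightarrow T^c$. The same holds along subsequences.*

**Proof.** *Step 1: moments.* For large $n$, $\mathrm EY_i^2\le K$. The coefficients $\psi_j,b_j$ and their first two derivatives are bounded by $K\varrho^j$ on $\Phi$.

Expanding $1/\mathcal B$ in products of the $\beta_k$ shows that $\psi_j\psi_k\le\psi_{j+k}$, and hence $b_l\psi_{j-l}\le b_j$. For $l\ge1$, the coefficient of $z^j$ in $z^l/\mathcal B^r$ is therefore at most $j^{r-1}b_j/b_l$. The derivatives of $\mathcal A/\mathcal B$ are combinations of such terms with $l\le p+2q$, where $r\le2$ for first derivatives and $r\le3$ for second derivatives. By (A3), on a small compact convex relative neighbourhood $\Phi_0$ of $\phi_0$,
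$$|\dot b_j|\le Kjb_j,\qquad|\ddot b_j|\le Kj^2b_j,\qquad b_j(\phi')\le e^{Kj|\phi'-\phi|}b_j(\phi).$$
Moreover,
$$b_jY_{i-j}^2/h_i(\phi)\le\min(1,K\varrho^jY_{i-j}^2)\le(K\varrho^jY_{i-j}^2)^{1/16}.$$
If $\Phi_0$ is small enough, Minkowski's inequality now shows that
$$M_i=\sup_{\phi,\phi'\in\Phi_0}\frac{h_i(\phi')+|\dot h_i(\phi)|+|\ddot h_i(\phi)|}{h_i(\phi)}$$
satisfies $\mathrm EM_i^{16}\le K$. In particular, $\max_{i\le n}M_i=O_p(n^{1/16})$.

The true variance is $h_i=h_i(\phi_n)+\delta_i$, where $\delta_i\ge0$ depends only on the presample and $\mathrm E\delta_i\le K\varrho^i$. Replacing the numerators $Y_i^2$ by $\varepsilon_i^2h_i(\phi_n)$ therefore changes $\dot{\mathcal L}_n$, $\ddot{\mathcal L}_n$ and $n^{1/2}\mathcal U_n$ by $O_p(n^{1/8})$, uniformly on $\Phi_0$. We make this replacement in Step 3.

*Step 2: averages.* Generate the errors from $F_n$ and from $F$ with the same uniform variables. Since $\sum\alpha_j+\sum\beta_k<1$ at $\phi_0$, subtracting the two recursions gives
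$$\mathrm E|Y_i^2-\bar Y_i^2|\le o(1)+K\varrho^i,$$
with $o(1)$ uniform in $i$. Thus $h_i(\cdot)$, its first two derivatives and the summands of $\mathcal L_n$ approach their stationary counterparts in mean, uniformly on $\Phi$, as $\min(n,i)\to\infty$.

The ergodic theorem then gives uniform convergence of $\mathcal L_n/n$, so $\hat\phi\to\phi_0$ in probability. The other averages below converge for the same reason. Their summands are dominated by the uniformly integrable variables $K(1+\varepsilon_i^2)M_i^3$, and $G$ is continuous. With $\tau_i=\dot h_i(\phi_n)/h_i(\phi_n)$, we obtain, in probability,
$$G_n(y)\to G(y),\qquad n^{-1}\sum_i\varepsilon_i^2\tau_i\mathbb I(Y_{i-1}\le y)\to J(y):=\mathrm E(\tau1_y).$$
Both limits are uniform in $y$ by monotonicity. Also, $\ddot{\mathcal L}_n/n$ converges uniformly on $\Phi_0$ to a continuous function that equals $\Sigma=\mathrm E\tau\tau'$ at $\phi_0$.

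*Step 3: expansion.* Put
$$S_n(y)=n^{-1/2}\sum_i(\varepsilon_i^2-1)\mathbb I(Y_{i-1}\le y),\qquad Z_n=n^{-1/2}\sum_i(\varepsilon_i^2-1)\tau_i .$$
With $\hat\lambda=n^{1/2}(\hat\phi-\phi_n)$, integrating the Hessian gives
$$n^{-1/2}\dot{\mathcal L}_n(\hat\phi)=-Z_n+o_p(1)+\{\Sigma+o_p(1)\}\hat\lambda.$$
By (A2) and the first order conditions, with probability tending to one $\hat\lambda$ is the value of (A.1) at $(Z_n+o_p(1),\Sigma+o_p(1),n^{1/2}\phi_n)$. Hence $\hat\lambda=O_p(1)$, and a Taylor expansion gives
$$\sup_y|\mathcal U_n(y)-S_n(y)+\hat\lambda'J(y)|=o_p(1).$$
By the martingale central limit theorem, the finite dimensional distributions of $(S_n(\cdot),Z_n)$ converge to those of $\sigma(W(1_\cdot),W(\tau))$. The lemma follows by continuous mapping once $S_n$ is shown to be asymptotically tight.

*Step 4: tightness.* Let $2^{k_n}\le n^{3/4}<2^{k_n+1}$. For $k\le k_n$, partition the line into right-closed cells by the points of $2^{-k}\mathbb Z\cap[-2^k,2^k]$. Apply the counting bound to the bounded cells and Markov's inequality to the two tails. Outside an event of arbitrarily small limiting probability, $G_n(I)\le K2^{-k}$ for all cells $I$ of all levels $k\le k_n$.

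Truncating the marks $\varepsilon_i^2-1$ at $n^{1/2}/\log^3n$ and recentring changes $S_n$ by $o_p(1)$ uniformly, by (A.2). Consider the truncated process on the event just described. By Freedman's inequality, its increment over a fixed subinterval of a level $k$ cell exceeds
$$x_k=2^{-k/4}+(\log n)^{-3/2}$$
in absolute value with probability at most $2\exp\{-K^{-1}\min(2^{k/2},\log^{3/2}n)\}$.

Let $y_k$ be the last level $k$ point not exceeding $y$, or $-\infty$ if there is none. There are $O(4^k)$ intervals $(y_k,y_{k+1}]$. Sum over these, over $k_0\le k\le k_n$, and over the finest cells. Both the total failure probability and $\sum_kx_k$ vanish as $n\to\infty$ and then $k_0\to\infty$.

Finally, the original marks are at least $-1$. Inside a finest cell $I$, the process $S_n$ therefore moves from its left endpoint value by at most $|S_n(I)|+n^{1/2}G_n(I)$, which is uniformly $o_p(1)$. Hence $\sup_y|S_n(y)-S_n(y_{k_0})|$ is negligible in the iterated limit. This proves tightness. ∎

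**Lemma A.2.** *Let $G$ be a continuous d.f. Let $X$ and $V$ be independent continuous processes on $[-\infty,\infty]$ that vanish where $G\in\{0,1\}$. If $X$ is centred Gaussian with positive variance elsewhere, then $\|X+V\|$ has no atoms.*

**Proof.** For $0<G(y_0)<1$, write $X=X'+X(y_0)e$, where $X'$ is independent of $X(y_0)$ and $e$ is continuous with $e(y_0)=1$. Condition on $(X',V)$.

If $y_0$ is in the support of $G$, the squared $L^2(G)$ norm is a nonconstant quadratic in $X(y_0)$. It therefore has no atoms.

On a compact interval around $y_0$ where $e>0$, the supremum of $|X+V|$ takes each value at most twice as $X(y_0)$ varies, so it has no atoms either. Countably many such intervals cover $\{0<G<1\}$, and the global supremum is attained in one of them. ∎

We next record a decomposition. Suppose that $c$ is finite exactly on $C$. For $j\in C$, let $\tilde\tau_j$ be the residual of $\tau_j$ after projection on the scores outside $C$. Let $\mathcal K$ be the cone generated by these residuals, $\mathcal K^\circ$ its polar within their span, and $\xi$ the standard normal vector representing $W$ on that span. The identity $I=\Pi_{\mathcal K}+\Pi_{\mathcal K^\circ}$ gives
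$$\mathcal U^c(y)=X(y)+\langle\Pi_{\mathcal K^\circ}(\xi+\gamma),1_y\rangle,\qquad\gamma=\sum_{j\in C}c_j\tilde\tau_j\in\mathcal K.\tag{A.3}$$
Here $X(y)$ is $W$ applied to the residual of $1_y$ after projection on all scores. Thus $X$ is independent of $\xi$.

**Proof of Proposition 1.** (a) Convergence follows from Lemma A.1, and continuity in $c$ from (A.1).

We check that Lemma A.2 applies to (A.3). At $\phi_0$ we have $1=\omega\tau_\omega+\sum_j\alpha_j\tau_{\alpha_j}$, so both terms vanish where $G\in\{0,1\}$. Given the earlier past, $\lambda'\tau$ is a ratio of affine functions of the atomless variable $\bar Y_0^2$, with slopes $\lambda_{\alpha_1}$ and $\alpha_1>0$. This ratio is either injective or equal to the nonrandom constant $\lambda_{\alpha_1}/\alpha_1$. Hence $\lambda'\tau$ is never a nontrivial indicator, and $\operatorname{Var}X(y)>0$ when $0<G(y)<1$.

Finally, $T^C$ is a nonzero, continuous, positively homogeneous function of $(X,\xi)$, whose support is a linear space. The support of $T^C$ is therefore $[0,\infty)$.

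(b) Let $\hat\varepsilon_i=Y_i/h_i(\hat\phi)^{1/2}$. Step 1 above gives $\max_i|h_i(\phi_n)/h_i(\hat\phi)-1|=o_p(1)$ and $\sum_i|\varepsilon_i|\delta_i=O_p(1)$. Thus $n^{-1}\sum_i|\hat\varepsilon_i-\varepsilon_i|^{4+\eta}=o_p(1)$. This verifies the first two parts of (A.2) for $\check F_n$, in probability.

For the third part, with probability tending to one we have $\max_iM_i\le n^{1/8}$, $\max_i|Y_i|\le n$ and $|\hat\phi-\phi_n|\le n^{-1/4}$. Take an $n^{-2}$-net of $\{\phi\in\Phi_0:|\phi-\phi_n|\le n^{-1/4}\}$. Moving $\hat\phi$ to the nearest net point changes every residual by $o(n^{-3/4})$.

For a net point $\phi$, we have $h_i/h_i(\phi)\ge1/4$ on the predictable event $\{M_i\le n^{1/8}\}$. On that event, $Y_i/h_i(\phi)^{1/2}$ falls in a given interval of length $n^{-3/4}$ with conditional probability at most $Kn^{-3/4}$. Apply the counting bound over the net and over a grid of intervals covering $[-n^2,n^2]$. Standardisation is affine with slope tending to one, so the third part of (A.2) follows.

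Also, $\hat\phi^\dagger\to\phi_0$ in probability, and each $n^{1/2}\hat\phi_j^\dagger$ is either zero or larger than $n^{1/2}\vartheta_n\to\infty$. Pass to subsequences along which all these properties hold almost surely. For each realisation, apply Lemma A.1 along further subsequences on which $C_n$ is constant. Continuity of $H_C$ makes the convergence uniform in $x$. ∎

### A.3 Models with small ARCH coefficients

Fix polynomials $A(z)=\sum_{j=1}^pA_jz^j$ and $B(z)=1-\sum_{k=1}^qB_kz^k$ with no common root, such that $A_j,B_k\ge0$, $A_p>0$ and $B(1)>0$. Let $\mathcal Z$ be a set of positions at which their coefficients vanish.

Add $t>0$ to every $A_j$ and $B_k$ outside $\mathcal Z$, obtaining $A^t$ and $B^t$. Define $\phi^t$ by
$$\mathcal A=tA^t,\qquad\mathcal B=B^t,\qquad\omega=B^t(1).$$
Its zero set is $\mathcal Z$. For small $t$ it is regular, provided that $\mathcal Z$ omits $\alpha_1,\beta_1$ or omits $\alpha_1,\alpha_2,\beta_2$. One of these holds in each example below.

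Let $\mathbb H$ be the space of power series with square summable coefficients and no constant term. We embed it isometrically in $L^2$ by identifying $z^j$ with $(\varepsilon_{1-j}^2-1)/\sigma$. Associate with $\alpha_j$ and $\beta_k$ the *generators*
$$r_j=z^j/B,\qquad s_k=z^kA/B^2 .$$
They are linearly independent. Indeed, a linear relation has the form $\lambda(z)B+\mu(z)A=0$, with $\deg\lambda\le p$ and $\mu(0)=0$. Coprimality forces $(\lambda,\mu)$ to be a constant multiple of $(A,-B)$, and $\mu(0)=0$ makes that constant zero.

For $C\subset\mathcal Z$, let $\mathcal G_C$ be the set of linear combinations of the generators whose coefficients in $C$ are nonnegative. Put
$$\rho_C=W(z)-\langle\Pi_{\mathcal G_C}W,z\rangle,\qquad v(y)=v_F(F(y))/\sigma,$$
$$X_0(y)=W\{\mathbb I(\varepsilon_0\le y)-F(y)-v(y)z\}.$$

**Lemma A.3.** *As $t\downarrow0$, the law of $T^C$ at $\phi^t$ converges to that of $\|X_0+\rho_Cv\|$, where the CvM norm uses $F$. This law has no atoms, $X_0$ is independent of $\{W(f):f\in\mathbb H\}$, and $\|v\|>0$.*

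**Proof.** Write $R\bar Y^2$ for $\sum_jR_j\bar Y_{1-j}^2$ when $R=\sum_jR_jz^j$. At $\phi^t$ we have $\bar h_1=1+t(A^t/B^t)\bar Y^2\ge1$. Iterating this identity and using $\mathrm E\varepsilon_i^4<\infty$ gives $|\bar h_1-1|=O(t)$ in $L^2$. Differentiation gives
$$B^t(1)\tau_\omega=\frac1{\bar h_1},\qquad\tau_{\alpha_j}=\frac{(z^j/B^t)\bar Y^2}{\bar h_1},\qquad\frac{\tau_{\beta_k}-\tau_\omega}t=\frac{\{z^kA^t/(B^t)^2\}\bar Y^2}{\bar h_1}.$$
These converge in $L^2$ to $1$, to $\sigma r_j$ plus a constant, and to $\sigma s_k$ plus a constant.

The intercept is unconstrained, so this change of generators leaves the cone unchanged. By (A.1), the projection of $W$ converges in probability to $W(1)+\Pi_{\mathcal G_C}W$.

Next, $1_y\to\mathbb I(\varepsilon_0\le y)$ in $L^2$, uniformly in $y$. The processes $W(1_y)$ are Brownian motions under time changes converging uniformly to $F$, so they converge uniformly in probability. The projection of $\mathbb I(\varepsilon_0\le y)$ on $\mathbb H$ is $v(y)z$. This gives the stated limit and the independence.

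Since $\varepsilon_0^2$ has no atoms, $v_F\not\equiv0$ and Lemma A.2 applies. ∎

From now on, a tilde denotes the residual after projection on the generators outside $\mathcal Z$. Let $\mathcal K$ and $\mathcal E$ be the cone and the span of the residual generators in $\mathcal Z$. Let $w$ be the projection of $z$ on $\mathcal E$. As in (A.3),
$$\rho_{\mathcal Z}=\rho_\perp+\langle w,\Pi_{\mathcal K^\circ}\xi\rangle.\tag{A.4}$$
Here $\xi$ is standard normal in $\mathcal E$, and $\rho_\perp$ is $W$ applied to the part of $z$ orthogonal to all generators.

**Lemma A.4.** *Assume (4). Single out $j_0\in\mathcal Z$, with residual generator $\tilde s$, and let $\mathcal N$ be the cone of the other residual generators. Let $d\in\mathcal E$ be the unit vector orthogonal to $\mathcal N$ with $\langle d,\tilde s\rangle<0$. Suppose that*
$$-w=\varsigma d+w_0,\qquad w_0\in\operatorname{relint}\mathcal N,\qquad\operatorname{dist}(w,\mathcal K)<\varsigma.\tag{A.5}$$
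*Let $\varpi$ be the standard Gaussian measure of $\mathcal N$ within its span. Then*
$$\lim_{x\to\infty}\frac{\Pr(\|X_0+\rho_{\mathcal Z}v\|>x)}{\Pr(\|X_0+\rho_{\{j_0\}}v\|>x)}=\varpi .$$

**Proof.** Write $\xi=\zeta d+\xi'$ with $\xi'\perp d$, and put $D=-\langle w,\Pi_{\mathcal K^\circ}\xi\rangle$. When only $j_0$ is constrained, the polar cone is the ray through $d$. Thus
$$\rho_{\mathcal Z}=\rho_\perp-D,\qquad\rho_{\{j_0\}}=\rho_\perp-\varsigma\zeta^+ .$$

Let $\mathcal N^\circ$ be the polar of $\mathcal N$ within its span. On a sufficiently narrow cone $\{|\xi'|<\epsilon\zeta\}$, we have $\Pi_{\mathcal K^\circ}\xi=\zeta d+\Pi_{\mathcal N^\circ}\xi'$. There $D=\varsigma\zeta-\Delta>0$, where $\Delta=-\langle w_0,\Pi_{\mathcal N^\circ}\xi'\rangle\ge0$. By (A.5), $\Delta=0$ exactly when $\xi'\in\mathcal N$.

For all $\xi$,
$$-\operatorname{dist}(w,\mathcal K)|\xi|\le D\le\varsigma|\xi|,$$
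with equality on the right only along the ray through $d$. By compactness, outside the narrow cone both $|D|$ and $\varsigma\zeta$ are at most $\varsigma'|\xi|$, for some $\varsigma'<\varsigma$. That region is negligible in the tail. Since $\Delta$ is independent of $\zeta$, dominated convergence gives, as $r\to\infty$,
$$\frac{\Pr(|D|>r)}{\Pr(\varsigma\zeta>r)}=\frac{\Pr(\varsigma\zeta>r+\Delta)}{\Pr(\varsigma\zeta>r)}+o(1)\to\Pr(\Delta=0)=\varpi.\tag{A.6}$$

Now put $X=X_0+\rho_\perp v$. In the time scale $u=F(y)$, its covariance is $\Gamma-\kappa\,v\otimes v$, where $\Gamma$ is the Brownian bridge covariance and $\kappa\in(0,1]$. We claim that adding $\varsigma\zeta v$ to $X$ strictly increases $\sigma_*^2$.

- For KS, suppose that $v$ vanishes at a maximiser of $u(1-u)-\kappa v^2$. Since $v$ is locally Lipschitz in $u\in(0,1)$, the maximiser must be $u=1/2$. This contradicts (4).
- For CvM, the top eigenvalue of $\Gamma-\kappa\,v\otimes v$ is at least the second eigenvalue of $\Gamma$. A top eigenfunction orthogonal to $v$ would therefore be proportional to $\sin\pi u$ or $\sin2\pi u$. This also contradicts (4).

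Let $\pi_x(r)=\Pr(\|X+rv\|>x)$. We have $\mathrm E\pi_x(\varsigma\zeta^+)\ge\Pr(\|X+\varsigma\zeta v\|>x)/2$. By the claim, $\pi_x(r_0)=o\{\mathrm E\pi_x(\varsigma\zeta^+)\}$ for each fixed $r_0$.

Finally, for any $D'$ independent of $X$,
$$\mathrm E\pi_x(D')=\pi_x(0)+\int_0^\infty\Pr(|D'|>r)\,d\pi_x(r),$$
where $d\pi_x$ is a positive measure by Anderson's inequality. Apply this to $D$ and to $\varsigma\zeta^+$. The first term and the range $r\le r_0$ are negligible, and (A.6) gives the result. ∎

### A.4 A seasonal model with many zero coefficients

Fix $\ell\ge6$. Let $Q$ be the transition matrix of the simple symmetric random walk on $\mathbb Z/\ell\mathbb Z$, and put
$$L=I-Q,\qquad\nu=1-\cos(2\pi/\ell),\qquad R=1/\nu .$$
Note that $8/\ell^2\le\nu\le\min(1/2,\,20/\ell^2)$. For a large integer $N$, take $p>\ell N$, $q=\ell N-1$ and
$$A=z^p,\qquad B_k=\frac RN\,e^{-kR/(\ell N)}\,Q_{0,\,k\bmod\ell},\qquad\mathcal Z=\{\alpha_2,\dots,\alpha_{\ell N}\}.$$
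Since $\sum_kB_k\to1-e^{-R}<1$, these polynomials meet the requirements of Section A.3 for large $N$. For a set of seasons $S\subset\mathbb Z/\ell\mathbb Z$, let
$$C(S)=\{\alpha_j\in\mathcal Z:j\bmod\ell\notin S\}.$$
Let $\Upsilon(b)=\mathrm E(\zeta+b)^+$, with $\zeta$ standard normal. Then
$$\Upsilon(b)-\Upsilon(-b)=b,\qquad\Upsilon(b)+\Upsilon(-b)\ge\sqrt{2/\pi}.\tag{A.7}$$

**Lemma A.5.** *There is a unique continuous solution $U,V,m:[0,R]\to\mathbb R^\ell$ of*
$$U(t)=\int_t^Re^{t-r}Qm(r)\,dr,\qquad V(t)=\int_0^te^{r-t}Q\{m(r)-U(r)\}\,dr,$$
$$m_x=\Upsilon(U_x+V_x)\,\mathbb I(x\notin S).\tag{A.8}$$
*As $p\to\infty$ and then $N\to\infty$, $\rho_{C(S)}$ converges in probability to $U_1(0)$.*

**Proof.** *Step 1: the limit $p\to\infty$.* The unconstrained generators $r_j$, $j>\ell N$, and $s_k$, $k\le q$, lie in $z^{\ell N}\mathbb H$. Multiplication by $B$ is invertible on this space. The projections on the span of these generators therefore converge strongly to the projection on $z^{\ell N}\mathbb H$.

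By (A.1), the limit problem involves only $r_1,\dots,r_{\ell N}$, truncated to their first $\ell N$ coefficients. These are the columns of $(D')^{-1}$, where $D=I-P$ and $P_{jk}=B_{k-j}\mathbb I(k>j)$. The polar cone is $\{-Du:u\in\mathcal C\}$, with
$$\mathcal C=\{u\ge0:u_j=0\text{ unless }\alpha_j\in C(S)\}.$$
Let $\xi_j=-W(z^j)$, and let $u$ minimise $|Du-\xi|$ over $\mathcal C$. Since $u_1=0$,
$$\rho_{C(S)}\to-(Du)_1=(Pu)_1\quad\text{in probability.}$$

*Step 2: concentration.* Constants may now depend on $\ell$, but not on $N$. The operator norm of $P$ is bounded away from one, and $Du$ is a projection of $\xi$ on a cone. Thus $u$ is a $K$-Lipschitz function of $\xi$, and $\mathrm E|u|^2\le KN$.

Put $\Xi=I-D'D=P+P'-P'P$. The Kuhn–Tucker conditions read
$$u_j=\{\xi_j+(\Xi u)_j-(P'\xi)_j\}^+,\qquad\alpha_j\in C(S).$$
Every row of $P$, $P'$ and $\Xi$ has norm $O(N^{-1/2})$. By the Poincaré inequality, both $(\Xi u)_j-(P'\xi)_j$ and $(Pu)_1$ have variance $O(1/N)$. With $\bar u=\mathrm Eu$, it follows that $(\Xi\bar u)_j=O(1)$ and
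$$\bar u_j=\Upsilon\{(\Xi\bar u)_j\}+O(N^{-1/2}),\qquad\alpha_j\in C(S),$$
uniformly in $j$. In particular, $\bar u$ has bounded entries.

*Step 3: the limit $N\to\infty$.* Put $U^N=P\bar u$ and $V^N=P'(\bar u-U^N)$, so that $\Xi\bar u=U^N+V^N$. Give lag $j$ the season $j\bmod\ell$ and the time $jR/(\ell N)$. The entries of $U^N$ and $V^N$ are bounded, and they change by $O(1/N)$ from $j$ to $j+\ell$.

By the Arzelà–Ascoli theorem, every subsequence has a further subsequence with a uniform continuous limit. The Riemann sums converge, and the single exceptional lag $j=1$ does not affect them. Thus the limit solves (A.8).

It remains to prove uniqueness. Write the first equation as $U=\mathcal Pm$, where $\mathcal P$ has norm less than one on $L^2([0,R];\mathbb R^\ell)$. With $\Lambda=U+V$, we have
$$m-\Lambda=(I-\mathcal P)^*(I-\mathcal P)m.$$
Let $\Delta$ denote the difference between two solutions. By (A.7) and monotonicity of $\Upsilon$,
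$$|(I-\mathcal P)\Delta m|^2=\sum_{x\notin S}\int_0^R\Delta\Upsilon(\Lambda_x)\,\Delta\Upsilon(-\Lambda_x)\,dt\le0 .$$
Hence $\Delta m=0$. ∎

**Lemma A.6.** *Let $\underline b$ be the value of $U_1(0)$ for $S=\emptyset$, and let $\bar b$ be its largest value over singletons $S$. Then*
$$\underline b\le1+2\sqrt{\log R},\qquad\bar b\ge\ell/600,$$
*and $\underline b\to\infty$ as $\ell\to\infty$.*

**Proof.** Primes now denote time derivatives. We have $U'=U-Qm$ and $V'=-V+Q(m-U)$. Thus $\Lambda=U+V$ satisfies $\Lambda'=LU-V$, and
$$\Lambda''=\Lambda-m+L^2m,\qquad\Lambda'(0)=L\Lambda(0),\qquad\Lambda'(R)=-\Lambda(R).\tag{A.9}$$
Also, $\Lambda(0)=U(0)\ge0$.

*No season released.* For $S=\emptyset$, uniqueness and rotation invariance make all coordinates of $\Lambda$ equal to one function $b$. It satisfies
$$b''=-\Upsilon(-b),\qquad b'(0)=0,\qquad b(R)=\int_0^R\Upsilon(-b)\,dt.$$
In particular, $b$ decreases. Hence $\underline b=b(0)\ge R\,\Upsilon(-\underline b)$, which forces $\underline b\to\infty$.

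Put $h=2\sqrt{\log R}>1$, so that $\Upsilon(-h)\le e^{-h^2/2}=R^{-2}$. Suppose that $b(0)>h+1$. As long as $b\ge h$ we have $b''\ge-R^{-2}$, so $b\ge b(0)-1/2>h$ on all of $[0,R]$. But then $b(R)\le1/R<h$, a contradiction.

*One season released.* Take $S=\{0\}$. By rotation, $\bar b=\max_x\Lambda_x(0)$. We test (A.9) against
$$\varphi_x=1-\cos\frac{2\pi x}\ell-\frac{\nu\,x(\ell-x)}{2\ell},\qquad0\le x<\ell .$$
The inequality $\sin t\ge2t/\pi$ on $[0,\pi/2]$ gives
$$1-\cos(2\pi x/\ell)\ge(2/\pi)\,\nu\min(x,\ell-x).$$
Hence $\varphi\ge0$. Also $\varphi_0=0$, $\varphi_{\pm1}\ge\nu/2$ and $\sum_x\varphi_x\le\ell$. Direct calculation gives
$$(L\varphi)_x=-\nu\cos\frac{2\pi x}\ell-\frac\nu{2\ell}+\frac\nu2\,\mathbb I(x=0)\le\nu .$$
Since $\nu\ell/8\le1$, we further have, for $x\ne0$,
$$(L^2\varphi)_x=-\nu^2\cos\frac{2\pi x}\ell-\frac\nu4\,\mathbb I(x=\pm1)\le\nu^2\varphi_x-\frac\nu4\,\mathbb I(x=\pm1).$$

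Let $y=\langle\varphi,\Lambda\rangle$ and $f_x=\Upsilon(-\Lambda_x)\ge0$. We have $m_0=0$, and $m_x=\Lambda_x+f_x\ge0$ for $x\ne0$. By (A.9) and (A.7),
$$y''-\nu^2y\le-(1-\nu^2)\langle\varphi,f\rangle-\frac\nu4(m_1+m_{-1})\le-\frac\nu4\sum_{x=\pm1}(f_x+m_x)\le-\frac\nu3 .$$

Multiply by $\chi(t)=\sinh(1-\nu t)+\nu\cosh(1-\nu t)$. This function is positive on $[0,R]$, and
$$\chi''=\nu^2\chi,\qquad\chi'(R)=-\chi(R),\qquad\int_0^R\chi\,dt\ge\frac1{2\nu}.$$
Integrating by parts, the terms at $R$ cancel, and
$$\chi(0)y'(0)-\chi'(0)y(0)\ge1/6 .$$
Now $\chi(0)\le2$ and $0<-\chi'(0)\le3\nu$. Moreover, $y(0)\le\ell\bar b$ and $y'(0)=\langle L\varphi,\Lambda(0)\rangle\le\nu\ell\bar b$. Therefore
$$1/6\le5\nu\ell\bar b\le100\,\bar b/\ell.\qquad∎$$

### A.5 Main proofs

**Proof of Theorem 1.** By (2), $\mathrm{Sz}\ge a$. By (1) and continuity in $c$, it suffices to bound $\Pr(T^c>q_C)$ when $c$ is finite exactly on $C$. The case $C=\emptyset$ is immediate. Otherwise use (A.3), and put
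$$R_\gamma=\Pi_{\mathcal K^\circ}(\xi+\gamma),\qquad\pi(r)=\Pr(\|X+\langle r,1_\cdot\rangle\|>q_C).$$
Then $\Pr(T^c>q_C)=\mathrm E\pi(R_\gamma)$ and $\mathrm E\pi(R_0)=a$. By Anderson's inequality, $\pi$ is nondecreasing along rays from the origin.

If $C$ has one element, $\mathcal K^\circ$ is a ray and $|R_\gamma|\le|R_0|$. Hence $\mathrm E\pi(R_\gamma)\le a$.

If $C$ has two elements, $\mathcal K^\circ$ is a planar wedge on which $\langle r,\gamma\rangle\le0$. In its interior, the density of $R_\gamma$ is therefore at most that of $R_0$.

On an edge with unit vector $e$, the event $R_\gamma=te$ with $t>0$ implies $\langle e,\xi+\gamma\rangle=t$. Since $\langle e,\gamma\rangle\le0$, the density of $R_\gamma$ along this edge is at most the standard normal density. For $R_0$ it is exactly half the standard normal density.

Thus, away from the origin, the law of $R_\gamma$ is at most twice the law of $R_0$. It follows that
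$$\mathrm E\pi(R_\gamma)-\pi(0)\le2\{a-\pi(0)\},$$
and so $\mathrm E\pi(R_\gamma)\le2a$. ∎

**Proof of Theorem 2.** Let $\beta=1/10$, and write $g_j=z^j/B^2$.

*Part (a).* Take $(p,q)=(1,4)$, $A=z$, $B=1-\beta z$ and $\mathcal Z=\{\beta_2,\beta_4\}$. Then $s_k=g_{k+1}$, and the generators outside $\mathcal Z$ have the same span as $g_1,g_2,g_4$. Since $z=g_1-2\beta g_2+\beta^2g_3$, we have $w=\beta^2\tilde s_2$ and $\rho_\perp=0$ in (A.4).

The Gram matrix of $g_1,\dots,g_5$ is the covariance matrix of five consecutive values of a Gaussian AR(2) process with polynomial $(1-\beta z)^2$. In their log density, the product $x_3x_5$ occurs only through $(x_5-2\beta x_4+\beta^2x_3)^2$. Hence the inverse $\Omega$ of the Gram matrix of $(\tilde s_2,\tilde s_4)$ has $\Omega_{12}=\beta^2>0$. In particular,
$$\langle\tilde s_2,\tilde s_4\rangle<0.\tag{A.10}$$

Use the coordinates $u=-(\langle r,\tilde s_2\rangle,\langle r,\tilde s_4\rangle)$ for $r\in\mathcal E$. Projection on $\mathcal K^\circ$ then minimises $u'\Omega u/2-u'\zeta$ over $u\ge0$, for a nondegenerate Gaussian vector $\zeta$. Releasing $\beta_4$ imposes $u_2=0$. Therefore
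$$|\rho_{\mathcal Z}|=\frac{\beta^2(\zeta_1-\Omega_{12}u_2)^+}{\Omega_{11}}\le\frac{\beta^2\zeta_1^+}{\Omega_{11}}=|\rho_{\{\beta_2\}}|.$$
On the event $0<\zeta_1<\Omega_{12}\zeta_2/\Omega_{22}$, the left side is zero, while the right side exceeds any given bound with positive probability. Since $\|v\|>0$, Anderson's inequality gives
$$\Pr(\|X_0+\rho_{\{\beta_2\}}v\|>x)>\Pr(\|X_0+\rho_{\mathcal Z}v\|>x)$$
whenever the right side is less than one.

Take $x$ to be a limit point of the quantiles $q_{\mathcal Z}$ at $\phi^t$, as $t\downarrow0$. By Lemma A.3 the right side equals $a$, and $\Pr(T^{\{\beta_2\}}>q_{\mathcal Z})>a$ at $\phi^t$ for some small $t$. Now apply (3).

*Part (b).* In the same example, take $j_0=\beta_2$. Condition (A.5) follows from (A.10) and $w\in\mathcal K$, and $\varpi=1/2$. By Lemmas A.4 and A.3, we can choose $x$ large and then $t$ small so that, at $\phi^t$,
$$\Pr(T^{\{j_0\}}>x)>\lambda\Pr(T^{\mathcal Z}>x).$$
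Set $a=\Pr(T^{\mathcal Z}>x)$ and apply (3).

*Part (c).* By the argument for (b), it suffices to satisfy (A.5) with $\varpi$ arbitrarily small. Take $(p,q)=(2,8)$, $\mathcal Z=\{\beta_1,\beta_4,\beta_8\}$ and $j_0=\beta_4$. For small $\epsilon>0$ and $|\mu|\le1$, put
$$A=z+\epsilon z^2,\qquad B=1-\beta z^2-(\epsilon\beta+\epsilon^2\mu-\epsilon^3)z^3-(\epsilon-\epsilon^6\mu)z^7 .$$
Comparing coefficients gives
$$zB=(1+\epsilon z)\sum_{k=1}^8\theta_kz^k+\epsilon^2z^9,$$
$$\theta=(1,\,-\epsilon,\,\epsilon^2-\beta,\,-\epsilon^2\mu,\,\epsilon^3\mu,\,-\epsilon^4\mu,\,\epsilon^5\mu,\,-\epsilon).$$
Thus $A$ and $B$ have no common root, and $r_2=\sum_k\theta_ks_k+\epsilon^2g_{10}$. Taking residuals,
$$\tilde s_1=\epsilon(\tilde s_8+\epsilon f_\mu),\qquad f_\mu=\mu\tilde s_4-\tilde g_{10}.\tag{A.11}$$
So $\mathcal E$ is spanned by $\tilde s_4,\tilde s_8,\tilde g_{10}$, and $\mathcal N$ is generated by $\tilde s_8$ and $\tilde s_8+\epsilon f_\mu$.

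At $\epsilon=0$, the seven generators outside $\mathcal Z$ remain independent, with the same span as $g_1,g_2,g_3,g_4,g_6,g_7,g_8$. The residuals therefore extend continuously to $\epsilon=0$.

At that value, the $g_j$ with even index are orthogonal to those with odd index, and $g_1,g_3,\dots,g_9$ have the Gram matrix of part (a). Hence $\tilde z=\beta^2\tilde s_4$ and $\langle\tilde s_4,\tilde s_8\rangle<0$, while $\tilde g_{10}$ is nonzero and orthogonal to both $\tilde s_4$ and $\tilde s_8$.

It follows that, as $\epsilon\to0$ and uniformly in $\mu$, we have $\operatorname{dist}(w,\mathcal K)\to0$ and $\varpi\to0$, while $\varsigma=-\langle w,d\rangle$ is bounded below by a positive constant.

It remains to place $w_0$ inside $\mathcal N$. Write the projection of $-w$ on the span of $\tilde s_8$ and $f_\mu$ as $w_0=x\tilde s_8+yf_\mu$. The coefficients $x,y$ are continuous in $(\epsilon,\mu)$, including at $\epsilon=0$. At $\epsilon=0$, $y$ has the sign of $-\mu$, and $x>0$ on some interval $|\mu|\le\mu_0$.

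For small $\epsilon>0$, the intermediate value theorem gives $\mu\in(-\mu_0,\mu_0)$ with $y=\epsilon x/2$ and $x>0$. For this $\mu$,
$$w_0=\frac x2\,\tilde s_8+\frac x2\,(\tilde s_8+\epsilon f_\mu)\in\operatorname{relint}\mathcal N,$$
which completes the verification of (A.5). ∎

**Proof of Theorem 3.** Choose $x_1$ with $\Pr(\|X_0\|<x_1)>1-\delta$. Both $X_0$ and $v$ depend only on $F$. By Lemma A.6 and $R\le\ell^2/8$, we can choose $\ell$ so large that
$$\underline b\,\|v\|>2x_1,\qquad(\bar b-\underline b)\|v\|>2x_1 .$$
Put $x_2=\underline b\,\|v\|+x_1$. On the event $\|X_0\|<x_1$,
$$x_1<\|X_0+\underline b\,v\|<x_2<\|X_0+\bar b\,v\|.$$

Let $S$ be a singleton attaining $\bar b$. By Lemma A.5, the limits of $\rho_\emptyset$, $\rho_{\mathcal Z}$ and $\rho_{C(S)}$ are $0$, $\underline b$ and $\bar b$. Here $\rho_\emptyset$ corresponds to releasing all seasons.

Choose $N$ large, then $p$ large, and then $t$ small. By Lemma A.3, at the regular point $\phi_0=\phi^t$ each of the events
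$$\{T^\emptyset<x_1\},\qquad\{x_1<T^{\mathcal Z}<x_2\},\qquad\{T^{C(S)}>x_2\}\tag{A.12}$$
has probability greater than $1-\delta$. The middle event shows that $x_1<q_{\mathcal Z}<x_2$ for all $a\in[\delta,1-\delta]$.

By continuity in $c$, the first and third probability bounds persist when the infinite entries of $c$ on $\mathcal Z$ are replaced by large finite values. Multiply the resulting vectors by $\sigma$ and set their entries outside $\mathcal Z$ to zero. This defines $c''$ and $c'$, respectively, and (2) completes the proof. ∎

**Proof of Theorem 4.** Put $\phi_n=\phi_0+c'/\sqrt n$. We first show that the laws of the sample under $\phi_n$ are contiguous to those under $\phi_0$. A bounded Kullback–Leibler divergence suffices, because for any event $E$,
$$\Pr\nolimits_1(E)\log\{1/\Pr\nolimits_0(E)\}\le\mathrm{KL}(\Pr\nolimits_1\,\|\,\Pr\nolimits_0)+\log2.$$

For samples started at zero, put $k_i=h_i(\phi_n)/h_i(\phi_0)$. The divergence is
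$$\frac12\sum_i\mathrm E_{\phi_n}(k_i-1-\log k_i)\le K|\phi_n-\phi_0|^2\sum_i\mathrm E_{\phi_n}M_i^3=O(1).$$
To cover stationary samples, attach an independent stationary presample to the process started at zero. At a given parameter, the two conditional variances differ by $\delta_i$. The divergence in either direction is thus at most $K\sum_i\mathrm E\delta_i=O(1)$. Contiguity is transitive, so it holds in both cases.

Consequently, $\hat q_n$ has the same probability limit $\bar q$ under $\phi_n$ as under $\phi_0$. If $\bar q>\sigma x_2$, Proposition 1 and the middle event in (A.12) give the first alternative of the theorem. If $\bar q\le\sigma x_2$, the choice of $c'$ gives the second. ∎
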